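# Limits of Decomposition for Two-Stage Chance-Constrained Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many Benders cuts are needed, in the worst case, to prove optimality in the two-stage chance-constrained model of Liu, Küçükyavuz and Luedtke. With a bounded first-stage region and $m$ equally likely scenarios, $p$ of which are discarded, the number is exactly $(m-p)\binom mp$, the same as for complete enumeration. It is attained by polynomial-size instances with one first-stage variable, complete recourse and randomness only in the right-hand side. With one first-stage variable the problem is also NP-hard, and its convex hull need not have a polynomial-size extended formulation. We then allow an absolute tolerance $\gamma$, for 1-Lipschitz second-stage costs and first-stage decisions in $[0,1]^n$. If $\epsilon=p/m\le1/2$, $\gamma\le\epsilon/768$ and $p\ge n\sqrt{\epsilon/\gamma}$, the worst-case number of cuts is $m\cdot(\Theta(\epsilon/\gamma))^{n/2}$, with or without recovery. A regularized multi-cut algorithm attains this bound.

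**Keywords** two-stage stochastic programming · chance constraints · Benders decomposition · lower bounds

## 1 Introduction

A chance-constrained mathematical program (CCMP) with $m$ equally likely scenarios lets the decision maker give up on $p$ of them. It can be solved by trying all $\binom mp$ choices, and decomposition algorithms are meant to do much better. Luedtke [14] gives such an algorithm for two-stage CCMPs whose second stage has no cost. Liu et al. [13] add second-stage costs and a recovery mode, and derive optimality cuts from single-scenario subproblems. Zeng et al. [22] use bilinear cuts, and Pathy and Rahimian [17] use intersection cuts. See Küçükyavuz and Jiang [10] for a survey. Liu et al. [13] prove finite convergence and ask for more efficient algorithms. We study how much more efficient a decomposition algorithm can be.

Earlier work suggests that the difficulty lies in the number $n$ of first-stage variables. Luedtke et al. [15] prove NP-hardness of CCMPs when $n$ grows. For sums of minima of convex functions, Van Dessel and Glineur [20, Proposition 1.1] construct instances in which every selection of terms is active somewhere, using one variable per term. In fixed dimension, by contrast, Matoušek [16] shows that linear programs with discarded constraints can be solved by examining polynomially many bases. Liu and Jiang [12] minimize a sum of $m$ truncated convex functions of one variable by examining $2m+1$ pieces. For a two-stage CCMP with $n=1$ and no second-stage costs, each scenario defines an interval, so $2m$ subproblem solves determine the problem. The related mixing set has a compact extended formulation [9, 15].

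We show that second-stage costs remove these advantages of low dimension. We count cuts by the number of second-stage dual vectors needed to prove a bound. Any branching, lifting or strengthening based on those vectors is free. Our results are as follows.

1. For feasible problems without recovery over a polytope, the worst-case number of cuts is exactly $(m-p)\binom mp$, for all $n\ge1$ and $1\le p<m$ (Theorem 1). Thus the algorithm of [13], and every refinement of its cuts deduced from the same kind of information, needs as many dual vectors as enumeration in the worst case.

2. With $n=1$, the optimal cost of a choice of scenarios can reproduce any Boolean circuit (Theorem 2). This gives limits for algorithms of any kind. The problem is NP-hard, it is W[P]-complete in the parameter $p$, and under the strong exponential time hypothesis the factor $\binom mp$ cannot be replaced by a smaller power. The convex hull approximated in [13] can have superpolynomial extension complexity (Corollary 1).

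3. For 1-Lipschitz costs on the unit cube, risk level $\epsilon=p/m\le 1/2$, a small tolerance $\gamma$ and enough scenarios, the worst-case number of cuts is $m\cdot(\Theta(\epsilon/\gamma))^{n/2}$, with absolute constants (Corollary 2). The aggregated cuts that [13] uses for random right-hand sides can be exponentially worse than this (Remark 2).

The closest hardness result that we know is due to Sugishita and Carvalho [19], who show that bilevel linear programming is NP-complete with one upper-level variable. They iterate a zigzag map inside a linear program with rapidly decreasing weights. Repeated folding also appears in Ben-Tal and Nemirovski [1]. We use the same device. However, a bilevel leader can put an arbitrary linear objective on the follower's solution, whereas a CCMP only adds up convex optimal values. The new step is an identity, (6) below, in which the choice of scenarios cancels the curvature that these values share. Hardness with one first-stage variable is also known for two-stage programs with continuous distributions, where it comes from integration; see Buchheim [3].

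In §2 we define the model and its certificates. In §3 we treat one first-stage variable, and in §4 we treat positive tolerances. We close with §5.

## 2 Mathematical Models

### 2.1 Two-stage chance-constrained programs

Let $K=\{1,\dots,m\}$, $1\le p<m$, $r=m-p$ and $\epsilon=p/m$. The cost of normal operation in scenario $k$ is
$$f(x,k)=\min\{q_k^\top y: T_kx+W_ky\ge h_k,\ y\ge0\},$$
where $q_k\ge0$. The recovery cost $\bar f(x,k)$ is defined in the same way from data $\bar q_k\ge 0,\bar T_k,\bar W_k,\bar h_k$, and satisfies $\bar f\le f$. The problem is *without recovery* if $\bar f\equiv0$.

A *selection* is a set $S\subset K$ with $|S|=r$. It lists the scenarios operated normally. By [13, Proposition 1], the two-stage CCMP with recovery is
$$\mathrm{OPT}=\min_{x\in X,\ |S|=r}\Phi(x,S),\qquad \Phi(x,S)=c^\top x+\frac1m\Big(\sum_{k\in S}f(x,k)+\sum_{k\notin S}\bar f(x,k)\Big).\tag{1}$$
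We identify $S$ with the vector $z\in\{0,1\}^m$ that has $z_k=0$ exactly for $k\in S$. Throughout, we assume the following.

**A1:** $X\subset\mathbb R^n$ is a nonempty polytope and $\mathrm{OPT}<\infty$.

We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$, and $e_k$ is the $k$th unit vector.

### 2.2 Certificates

Let $\Pi_k=\{\pi\ge0:W_k^\top\pi\le q_k\}$. Each $\pi\in\Pi_k$ gives the Benders cut $f(x,k)\ge\pi^\top(h_k-T_kx)$. For a finite set $D$ of vectors, let
$$f_D(x,k)=\max\{\pi^\top(h_k-T_kx):\pi\in(D\cup\{0\})\cap\Pi_k\},$$
and define $\bar f_D$ likewise. The vectors need not be extreme points, and each is reused in every subproblem for which it is dual feasible.

Let $\Phi_D$ and $\mathrm{LB}(D)$ be the objective and optimal value of (1) with $f_D,\bar f_D$ in place of $f,\bar f$. We call $D$ a *$\gamma$-certificate* if $\mathrm{LB}(D)\ge\mathrm{OPT}-\gamma$. Let $\kappa_\gamma$ be the least size of a $\gamma$-certificate.

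**Proposition 1** *For a problem without recovery, $\kappa_0\le r\binom mp$.*

*Proof* For each $S$, the problem $\min_{x\in X}\Phi(x,S)$ is a linear program with a feasible dual. Its value is at least $\mathrm{OPT}$, and may be $+\infty$. By duality there are $\pi_k\in\Pi_k$, $k\in S$, such that
$$c^\top x+\frac1m\sum_{k\in S}\pi_k^\top(h_k-T_kx)\ge\mathrm{OPT}\qquad\text{for all }x\in X.$$
Collect these $r$ vectors for every $S$. □

The next observation shows that subproblem solutions alone cannot justify a bound above $\mathrm{LB}(D)$.

**Proposition 2** *Consider a problem without recovery and a finite set $D$. Columns with nonnegative costs can be appended to the second-stage problems so that the optimal value becomes $\mathrm{LB}(D)$. Every optimal primal-dual pair of a second-stage problem whose dual part lies in $D$ remains optimal, with the new variables set to zero.*

*Proof* The polytope $\operatorname{conv}((D\cup\{0\})\cap\Pi_k)$ contains $0$, so it equals $\{\pi:B_k^\top\pi\le b_k\}$ for some $B_k$ and some $b_k\ge0$. Append $B_k$ to $W_k$ and $b_k$ to $q_k$. This polytope becomes the dual feasible set, so the value function becomes $f_D(\cdot,k)$. The stated pairs remain feasible and have equal objective values. □

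*Remark 1* In all our lower-bound instances the second stage is always feasible, so no feasibility cuts arise. The optimality cuts (20)–(23) and (28) of [13] are deduced from the cardinality constraint and from affine lower bounds on $f$ and $\bar f$ over $X$. Each such bound is implied by one dual vector. In particular, the secondary subproblem $v_k(\alpha)=\min_{x\in X}\{f(x,k)+\alpha^\top x\}$ of [13] has an optimal multiplier $\pi\in\Pi_k$ with $\pi^\top(h_k-T_kx)\ge v_k(\alpha)-\alpha^\top x$ on $X$.

Hence, if $D$ contains all dual vectors computed in a run, the cuts remain valid with $f_D,\bar f_D$ in place of $f,\bar f$. The master bound is then at most $\mathrm{LB}(D)$, however one branches. So $\kappa_\gamma$ is a lower bound on the number of single-scenario solves needed to reach gap $\gamma$. The same applies to the bilinear cuts of [22], and to any strengthening, at integral or fractional $z$, that is deduced from Benders cuts.

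## 3 Lower bounds with one first-stage variable

### 3.1 A class of instances with random right-hand sides

The construction in this subsection works for every $n$ and is used again in §4. Let $X=[0,1]^n$, $c=0$ and $\bar f\equiv0$. Take affine functions
$$g_j(x,y)=a_j^\top x+b_j+\sum_{i<j}A_{ji}y_i,\qquad j\in K.$$
Define $y^*(x)$ recursively by $y_j^*(x)=g_j(x,y^*(x))^+$, and let $g_j^*(x)=g_j(x,y^*(x))$. We require
$$|A_{ji}|\le\frac1{6m}\quad(i<j),\qquad |g_j^*(x)|\le\frac1m\quad(x\in X,\ j\in K).\tag{2}$$

For $v\in\mathbb R^m$, consider the linear program
$$Q(x,v)=\min_{y\ge0,\ \eta\ge0}\Big\{\sum_{j\in K}y_j+\eta:\ y_j\ge g_j(x,y),\ \ \eta\ge v_j-r\,g_j(x,y),\ \ j\in K\Big\},\tag{3}$$
and set $f(x,k)=Q(x,6e_k)$. There are $m+1$ variables and $2m$ constraints, and only the right-hand side depends on $k$. Recourse is complete, because $y_1,\dots,y_m,\eta$ can be chosen large enough in this order. Let $\Pi$ be the common dual feasible set and $T$ the common technology matrix.

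Call $y$ *feasible at $x$* if $y_j\ge g_j(x,y)^+$ for all $j$. For such $y$, define the cost after optimizing $\eta$, and the total slack, by
$$C_v(x,y)=\sum_jy_j+\max_j\big(v_j-rg_j(x,y)\big)^+,\qquad \rho(x,y)=\sum_j\big(y_j-g_j(x,y)^+\big).$$

**Lemma 1** *Let $x\in\mathbb R^n$, $v\in\mathbb R^m$, let $y$ be feasible at $x$, and put $d=y-y^*(x)$. Then $Q(x,v)=C_v(x,y^*(x))$ and*
$$C_v(x,y)-Q(x,v)\ \ge\ \tfrac12\|d\|_1\ \ge\ \tfrac13\rho(x,y).\tag{4}$$

*Proof* By (2), $|g_j(x,y)-g_j^*(x)|\le\|d\|_1/(6m)$. Feasibility gives
$$d_j\ge g_j(x,y)^+-g_j^*(x)^+\ge-\|d\|_1/(6m).$$
Therefore $\sum_jd_j=\|d\|_1-2\sum_jd_j^-\ge\frac23\|d\|_1$. In passing from $y^*(x)$ to $y$, the maximum in $C_v$ falls by at most $r\|d\|_1/(6m)\le\frac16\|d\|_1$. This proves the optimality of $y^*(x)$ and the first inequality. The $j$th term of $\rho(x,y)$ is at most $|d_j|+\|d\|_1/(6m)$. Hence $\rho(x,y)\le\frac76\|d\|_1$, which gives the second inequality. □

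For $x\in X$ we have $|rg_j^*(x)|\le1$. So for $v=6e_k$ the maximum in $C_v(x,y^*(x))$ is attained at $j=k$, and
$$f(x,k)=6+\sum_{j\in K}g_j^*(x)^+-r\,g_k^*(x)\ \ge 5.\tag{5}$$
Summing over the $r$ members of a selection gives
$$\Phi(x,S)=\frac rm\Big(6+\sum_{j\in S}g_j^*(x)^-+\sum_{j\notin S}g_j^*(x)^+\Big).\tag{6}$$
Say that $S$ *agrees with* $x$ if $g_j^*(x)\ge0$ for $j\in S$ and $g_j^*(x)\le0$ for $j\notin S$. By (6), every agreeing pair is globally optimal, with value $6r/m$.

We next show that one dual vector cannot be nearly tight for two scenarios, or at two points with different sign patterns. For $\pi\in\Pi$ and $x,x'\in X$, let
$$\operatorname{err}_\pi(x,k)=f(x,k)-\pi^\top(h_k-Tx)\ge0,$$
$$\sigma(x,x')=\sum_{j:\ g_j^*(x)g_j^*(x')<0}\min\{|g_j^*(x)|,|g_j^*(x')|\}.$$

**Lemma 2** *For $\pi\in\Pi$ and $x,x'\in X$, the sum $\operatorname{err}_\pi(x,k)+\operatorname{err}_\pi(x',k')$ is at least $2$ if $k\ne k'$, and at least $\sigma(x,x')/3$ if $k=k'$.*

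*Proof* Let $\bar x=(x+x')/2$, $\bar y=(y^*(x)+y^*(x'))/2$ and $v=3e_k+3e_{k'}$. Then $\bar y$ is feasible at $\bar x$, and $g_j(\bar x,\bar y)=(g_j^*(x)+g_j^*(x'))/2$. Put $F=(f(x,k)+f(x',k'))/2$. The right-hand side of (3) is affine in $(x,v)$, so weak duality shows that the sum of the two errors is at least $2(F-Q(\bar x,v))$.

If $k\ne k'$, then $Q(\bar x,v)\le C_v(\bar x,\bar y)\le\sum_j\bar y_j+4$. By (5), $F\ge\sum_j\bar y_j+5$. This proves the first claim.

If $k=k'$, convexity of $C_v$ gives $C_v(\bar x,\bar y)\le F$. By (4), $F-Q(\bar x,v)\ge\rho(\bar x,\bar y)/3$. For real $a,b$, the number $a^++b^+-(a+b)^+$ equals $\min\{|a|,|b|\}$ if $ab<0$, and zero otherwise. Hence $\rho(\bar x,\bar y)=\sigma(x,x')/2$, which proves the second claim. □

**Lemma 3** *Let $0<\Delta\le1$. Suppose that each of $x^1,\dots,x^N\in X$ agrees with some selection, and that $\sigma(x^i,x^j)\ge6\Delta$ for $i\ne j$. Then $\kappa_\gamma\ge N\lceil r-m\gamma/\Delta\rceil$.*

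*Proof* Let $D$ be a $\gamma$-certificate, and let $S_i$ agree with $x^i$. Since $\Phi(x^i,S_i)=\mathrm{OPT}$,
$$\sum_{k\in S_i}\big(f(x^i,k)-f_D(x^i,k)\big)\le m\gamma.$$
The terms are nonnegative, so at least $\lceil r-m\gamma/\Delta\rceil$ of them are smaller than $\Delta$. For each such pair $(i,k)$, some $\pi\in (D\cup\{0\})\cap\Pi$ has $\operatorname{err}_\pi(x^i,k)<\Delta$. This vector is nonzero by (5). By Lemma 2, it cannot serve two different pairs. □

### 3.2 Enumeration is optimal

**Theorem 1** *For all $n\ge1$ and $1\le p<m$, the largest value of $\kappa_0$ over problems without recovery that satisfy* **(A1)** *is*
$$(m-p)\binom mp.$$
*For $n=1$, it is attained by an instance with $X=[0,1]$, complete recourse and randomness only in the right-hand side. The second stage has $m+1$ variables, $2m$ constraints and coefficients of $O(m\log m)$ bits. On this instance $\kappa_\gamma=\kappa_0$ for $0\le\gamma\le(24m)^{-m-1}$.*

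*Proof* The upper bound is Proposition 1. For the lower bound it suffices to take $n=1$, since further variables can be left unused. Let $\lambda=24m$ and
$$g_1=\frac{2x-1}{\lambda},\qquad g_{j+1}=\frac{4y_j-2g_j}{\lambda}-\lambda^{-j-1}.\tag{7}$$
Then $A_{ji}=(4/\lambda)(-2/\lambda)^{j-i-1}$, and the coefficients have the stated length. Since $4t^+-2t=2|t|$, induction gives $g_j^*(x)=\lambda^{-j}t_j$, where
$$t_1=2x-1,\qquad t_{j+1}=2|t_j|-1.$$
For $x\in X$ every $t_j$ lies in $[-1,1]$. Thus (2) holds.

Given a selection $S$, put $t_{m+1}=0$. For $j=m,\dots,1$, put $t_j=\pm(1+t_{j+1})/2$, with the positive sign exactly when $j\in S$. Backward induction gives
$$2^{j-m-1}\le|t_j|\le1-2^{j-m-1}\qquad(j\in K).$$
These numbers satisfy the forward recursion. Hence $x_S=(1+t_1)/2$ lies in $(0,1)$, agrees with $S$, and satisfies
$$|g_j^*(x_S)|\ge\lambda^{-j}2^{j-m-1}\ge\lambda^{-m}/2\qquad(j\in K).\tag{8}$$
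Distinct selections differ in at least two indices, so $\sigma(x_S,x_{S'})\ge\lambda^{-m}$. Apply Lemma 3 with $N=\binom mp$ and $\Delta=\lambda^{-m}/6$. For $\gamma\le\lambda^{-m-1}$ we have $m\gamma/\Delta\le1/4$, and therefore $\kappa_\gamma\ge r\binom mp$. □

### 3.3 Complexity and convex hulls

An algorithm might avoid Theorem 1 by analyzing the second-stage matrix directly. The next theorem limits such algorithms as well. It uses the standard linear encoding of a circuit; see Yannakakis [21].

**Theorem 2** *Given $1\le p<m$ and a Boolean circuit $\varphi:\{0,1\}^m\to\{0,1\}$, one can construct in polynomial time a rational $\delta>0$ and a problem without recovery such that*
$$\min_{x\in X}\Phi(x,S)=\frac rm\big(6+\delta\varphi(z)\big)\quad\text{for every selection }S.$$
*Here $X=[0,1]$, only the right-hand side is random, and the second stage is feasible for every $x$.*

*Proof* We may assume that the circuit consists of $s$ NAND gates. Let $\mu=\lambda^{-m}/4$ and $\delta=2^{-s-2}\mu$. Start from (3) with the functions (7). Add variables $w_1,\dots,w_{m+s}\in[0,1]$, one for each input and each gate. For a gate $j$ with inputs $a$ and $b$, impose
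$$w_j\ge1-w_a,\qquad w_j\ge1-w_b,\qquad w_j\le2-w_a-w_b.$$
For each input $j\in K$, impose
$$y_j\ge\mu(1-w_j),\qquad y_j-g_j(x,y)\ge\mu w_j.\tag{9}$$
Add $\delta w_{\rm out}$ to the objective, where $w_{\rm out}$ is the output variable. The program is always feasible: take the wire values of any Boolean input, and then choose $y_1,\dots,y_m,\eta$ large enough in order. Denote its value by $f^\varphi(x,k)$, and keep $f$ for the function (5).

Fix $S$, and let $w^*$ be the wire values on input $z$. By (8), for all $x$ in an open interval around $x_S$ we have $g_j^*(x)\ge\mu$ for $j\in S$ and $g_j^*(x)\le-\mu$ for $j\notin S$. For such $x$, the pair $(y^*(x),w^*)$ is feasible. Hence $f^\varphi(x,k)\le f(x,k)+\delta\varphi(z)$.

Conversely, let $(y,w)$ be feasible at such an $x$, and put $d=y-y^*(x)$. For $j\in S$, (9) gives
$$\mu w_j\le d_j+g_j^*(x)-g_j(x,y)\le2\|d\|_1.$$
For $j\notin S$, it gives $\mu(1-w_j)\le d_j\le\|d\|_1$. So each input has error $|w_j-w_j^*|\le2\|d\|_1/\mu$.

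The error of a gate is at most the sum of the errors of its inputs. This follows from one of the first two gate constraints if $w_j^*=1$, and from the third if $w_j^*=0$. Therefore
$$\delta\,|w_{\rm out}-\varphi(z)|\le\delta\,2^{s+1}\|d\|_1/\mu=\|d\|_1/2.$$
By (4), the cost of $(y,w)$ is at least $f(x,k)+\delta\varphi(z)$.

By (6), the convex function $\frac1m\sum_{k\in S}f^\varphi(\cdot,k)$ thus equals $\frac rm(6+\delta\varphi(z))$ on an open interval. This constant is its minimum. □

For these instances, the set that the optimality cuts of [13] approximate is
$$Z=\Big\{(x,z,\theta):x\in X,\ z\in\{0,1\}^m,\ \textstyle\sum_kz_k=p,\ \theta\ge\Phi(x,S)\Big\}.$$

**Corollary 1** *Consider problems without recovery that have $X=[0,1]$, randomness only in the right-hand side, and a second stage that is feasible for every $x$.*

*(a) Deciding whether $\mathrm{OPT}$ is at most a given rational is NP-complete, even if $p/m$ is any fixed rational in $(0,1)$.*

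*(b) With parameter $p$, this decision problem is W[P]-complete.*

*(c) Under the strong exponential time hypothesis, for no $\xi\in(0,1)$ can it be decided in time $\binom mp^{1-\xi}$ times a polynomial in the input length.*

*(d) For $m=2N^2$ and $p=N^2$, there are instances of size polynomial in $N$ for which every linear extended formulation of $\operatorname{conv}Z$ has at least $1.5^N$ inequalities. Every semidefinite extended formulation has size $2^{\Omega(N^{2/13})}$.*

*Proof* One can guess the discarded scenarios with $p\lceil\log_2m\rceil$ bits and then solve a linear program. This gives membership in NP and in W[P] [5, Chapter 3]. In Theorem 2, $\mathrm{OPT}\le6r/m$ holds exactly when $\varphi(z)=0$ for some $z$ with $p$ ones. Weighted circuit satisfiability is W[P]-complete [5, Chapter 3], which proves (b).

For (a), take a formula with $N$ variables. Choose $m=O(N)$ and $p$ with the required ratio and $\min\{p,r\}\ge N$. Let $\varphi$ be the negation of the formula on the first $N$ inputs. Every assignment extends to a vector with $p$ ones, so the reduction is correct.

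For (c), take a formula with $m$ variables. Test the two constant assignments, and run the supposed algorithm for $p=1,\dots,m-1$. This decides satisfiability in time $2^{(1-\xi)m}$ times a polynomial, contrary to the hypothesis [6].

For (d), let $\varphi$ vanish exactly on the vectors $(bb^\top,\mathbf 1\mathbf 1^\top-bb^\top)$ with $b\in\{0,1\}^N$. Each has $N^2$ ones. The face $\theta=6r/m$ of $\operatorname{conv}Z$ projects onto the correlation polytope $\operatorname{conv}\{bb^\top:b\in\{0,1\}^N\}$. Taking faces and projections does not increase the size of an extended formulation. The two stated bounds hold for the correlation polytope, by Kaibel and Weltge [7] and Lee et al. [11]. □

## 4 Tight bounds for a positive tolerance

The tolerance in Theorem 1 is exponentially small. To study larger tolerances we fix a scale.

**A2:** $X\subseteq[0,1]^n$, and every $f(\cdot,k)$ and $\bar f(\cdot,k)$ is finite and 1-Lipschitz on $\mathbb R^n$ with respect to $\|\cdot\|_\infty$.

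### 4.1 A regularized multi-cut algorithm

Write $\Phi(x,S)=G(x)-H_S(x)$, where
$$G(x)=c^\top x+\frac1m\sum_{k\in K}f(x,k),\qquad H_S(x)=\frac1m\sum_{k\notin S}\big(f(x,k)-\bar f(x,k)\big).$$
Let $G_D$ be $G$ with $f_D$ in place of $f$. Every $H_S$ is $2\epsilon$-Lipschitz. We therefore approximate, instead of $G$, its Pasch–Hausdorff envelope [18, Chapter 9]
$$E(x)=\min_{x'\in X}\big\{G(x')+2\epsilon\|x'-x\|_\infty\big\}.\tag{10}$$
Problem (10) is an ordinary two-stage linear program. Solving it at $\hat x$ gives a minimizer $\tilde x$ and, by duality, vectors $\pi_k\in\Pi_k$ and $\alpha$ with $\|\alpha\|_1\le2\epsilon$ such that
$$c^\top x+\frac1m\sum_{k\in K}\pi_k^\top(h_k-T_kx)\ge E(\hat x)+\alpha^\top(x-\hat x)\qquad(x\in X).\tag{11}$$
The left side is at most $G(x)$, and $2\epsilon\|x'-x\|_\infty\ge\alpha^\top(x-x')$. Substituting both facts into (10) shows that $\alpha\in\partial E(\hat x)$.

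**Algorithm 1: Regularized multi-cut decomposition**

1. Set $D=\emptyset$.
2. Solve the master problem: find $(\hat x,S)$ minimizing $\Phi_D$.
3. Solve (10) at $\hat x$ to obtain $\tilde x$ and $\pi_1,\dots,\pi_m$. If $G_D(\hat x)<E(\hat x)-\gamma/2$, add these $m$ vectors to $D$.
4. For each $k\notin S$, solve the recovery problem at $\hat x$. If $\bar f_D(\hat x,k)<\bar f(\hat x,k)-\gamma/(2\epsilon)$, add an optimal dual vector to $D$.
5. If any test in Steps 3 and 4 succeeded, go to Step 2. Otherwise return $(\tilde x,S)$ and $D$.

The analysis uses the packing argument behind the approximation theorems of Dudley [4] and Bronshtein and Ivanov [2]. Kamenev [8] uses such arguments for adaptive approximation. We prove the form needed here.

**Lemma 4** *Let $\psi:\mathbb R^n\to\mathbb R$ be convex and $0<\beta\le L$. Let $x^1,\dots,x^N\in[0,1]^n$ and $\alpha^i\in\partial\psi(x^i)$ with $\|\alpha^i\|_1\le L$. If*
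$$\psi(x^j)>\psi(x^i)+(\alpha^i)^\top(x^j-x^i)+\beta\qquad\text{for all }i<j,$$
*then $N\le(47L/\beta)^{n/2}$.*

*Proof* Adding the subgradient inequality at $x^j$ gives $(\alpha^j-\alpha^i)^\top(x^j-x^i)>\beta$. Put $w^i=x^i+(n/L)\alpha^i$. Since $\|a+b\|_2^2\ge4a^\top b$, we have $\|w^j-w^i\|_2^2>4n\beta/L$. Hence $\|w^j-w^i\|_\infty>2\sqrt{\beta/L}$.

The cubes of side $2\sqrt{\beta/L}\le2$ centered at the $w^i$ are therefore disjoint. They lie in the $\ell_1$-ball of radius $5n/2$ about the center of $[0,1]^n$, whose volume is $(5n)^n/n!\le(5e)^n$. Comparing volumes and using $(5e/2)^2<47$ proves the claim. □

**Theorem 3** *Assume* **(A1)**, **(A2)** *and $0<\gamma\le2\epsilon$, and let $N=(200\epsilon/\gamma)^{n/2}$. Algorithm 1 returns a solution with $\Phi(\tilde x,S)\le\mathrm{OPT}+\gamma$ and a $\gamma$-certificate with $|D|\le2mN$. It solves at most $(m+1)N+1$ master problems, and at most $N+1$ if there is no recovery.*

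*Proof* Consider the iterates at which the test in Step 3 succeeds. By (11), $G_D$ dominates on $X$ the linearizations of $E$ from all earlier such iterates. Lemma 4 applies with $\psi=E$, $L=2\epsilon$ and $\beta=\gamma/2$. So this test succeeds at most $N$ times.

For each $k$, an optimal dual vector of the recovery problem gives a linearization of $\bar f(\cdot,k)$. By **(A2)**, its slope has $\ell_1$-norm at most one. Lemma 4 with $L=1$ and $\beta=\gamma/(2\epsilon)$ shows that the test in Step 4 succeeds at most $N$ times for this $k$. Without recovery it never succeeds. This proves the bounds on $|D|$ and on the number of master problems.

At termination all tests fail. Using also $f_D\le f$, we obtain
$$\begin{aligned}\mathrm{LB}(D)&=G_D(\hat x)-\frac1m\sum_{k\notin S}\big(f_D(\hat x,k)-\bar f_D(\hat x,k)\big)\\&\ge E(\hat x)-H_S(\hat x)-\gamma\\&=G(\tilde x)+2\epsilon\|\tilde x-\hat x\|_\infty-H_S(\hat x)-\gamma\ \ge\ \Phi(\tilde x,S)-\gamma.\end{aligned}$$
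Since $\mathrm{LB}(D)\le\mathrm{OPT}\le\Phi(\tilde x,S)$, both remaining claims follow. □

*Remark 2* The algorithm of [13] does not satisfy such a bound. For random right-hand sides it uses only the aggregated cut [13, (28)]. Take $n=1$ and $g_j\equiv0$ in (3), so that $f\equiv6$ and Algorithm 1 stops after two master problems. An optimal dual vector for scenario $k$ has $\pi^\top h_k=6$ and $\pi^\top h_{k'}=0$ for $k'\ne k$. The aggregated cut generated at $S$ is therefore
$$\theta\ge\frac6m\sum_{k\in S}(1-z_k).$$
It proves the bound $\mathrm{OPT}-\gamma$ only for selections $U$ with $|S\setminus U|\le m\gamma/6$. Hence at least
$$\binom mp\Big/\sum_{i\le m\gamma/6}\binom ri\binom pi$$
such cuts are needed. For fixed $\epsilon$ and sufficiently small fixed $\gamma>0$, this is $2^{\Omega(m)}$.

### 4.2 A matching lower bound

We return to the instances of §3.1. The two-piece map in (7) is replaced by an $M$-piece map, iterated $\ell$ times in each coordinate.

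**Theorem 4** *Let $\ell\ge1$ and $M\ge2$ be integers with $n\ell M\le p\le m/2$, and put $\lambda=24n\ell M^2/\epsilon$. There is an instance of the form (3) that satisfies* **(A1)** *and* **(A2)** *and has*
$$\kappa_\gamma\ge\frac m4\Big(\frac{M^\ell}{6}\Big)^n\qquad\text{for all }0\le\gamma\le\frac{n}{8\lambda^\ell}.$$

*Proof* **Construction.** Let
$$\zeta(t)=Mt+2M\sum_{a=1}^{M-1}(-1)^a(t-a/M)^+.$$
This function is $M$-Lipschitz on $\mathbb R$. It maps each interval $[a/M,(a+1)/M]$, $0\le a<M$, affinely onto $[0,1]$. Put
$$R=\Big\lfloor\frac p{n\ell M}\Big\rfloor\ge\frac p{2n\ell M},\qquad u_h=\frac{\lambda^{1-h}}{2m}\quad(1\le h\le\ell).$$
For $1\le i\le n$, $1\le h\le\ell$ and $1\le a<M$, choose sets $J^+_{iha},J^-_{iha}\subset K$ of size $R$. We take all these sets disjoint, with indices increasing in the level $h$. They use at most $2p\le m$ indices. Define affine functions of $(x,y)$ by
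$$\tau_{i1}=x_i,\qquad\tau_{i,h+1}=M\tau_{ih}+\frac{2M}{Ru_h}\sum_{a=1}^{M-1}(-1)^a\sum_{j\in J^+_{iha}}y_j.$$
Let $g_j=\pm u_h(\tau_{ih}-a/M)$ for $j\in J^\pm_{iha}$, and let $g_j=0$ for all other $j$. By induction on $h$,
$$g_j^*(x)=\pm u_h\big(\zeta^{h-1}(x_i)-a/M\big)\qquad(j\in J^\pm_{iha}),\tag{12}$$
where $\zeta^{h-1}$ denotes iteration.

**Assumptions.** A variable of level $h$ enters a function $g_j$ of level $h'>h$ with a coefficient of absolute value at most
$$\frac2R\Big(\frac M\lambda\Big)^{h'-h}\le\frac{2M}{R\lambda}\le\frac1{6m}.$$
By (12), $|g_j^*|\le1/(2m)$ on $X$. Thus (2) holds.

Each $g_j^*$ is $1/(2m)$-Lipschitz on $\mathbb R^n$, because $u_hM^{h-1}\le1/(2m)$. By Lemma 1, $f(x,k)=C_{6e_k}(x,y^*(x))$ on $\mathbb R^n$. The sum and the maximum in this expression are each $\frac12$-Lipschitz, so **(A2)** holds.

At every $x\in X$, the numbers of positive and of negative values $g_j^*(x)$ are equal, and are at most $p\le r$. Hence every $x\in X$ agrees with some selection.

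**Separation.** Consider the grid of $M^{\ell n}$ points whose coordinates have the form $(b+\frac12)M^{-\ell}$, with $b$ an integer and $0\le b<M^\ell$. For grid points $x,x'$, let $\nu_i=M^\ell|x_i-x_i'|$. We claim that
$$\sigma(x,x')\ge3\lambda^{-\ell}\sum_i\nu_i.\tag{13}$$

Fix $i$ with $\nu_i>0$. Let $h\le \ell$ be the least positive integer such that a multiple of $M^{-h}$ lies between $x_i$ and $x_i'$, and let $t\ge1$ be the number of these multiples. Then $\nu_iM^{-\ell}\le(t+1)M^{-h}$, so $t\ge\nu_iM^{h-\ell}/2$.

By the choice of $h$, both $x_i$ and $x_i'$ lie between two consecutive multiples of $M^{1-h}$. The function $\zeta^{h-1}$ maps that interval affinely onto $[0,1]$, with slope $\pm M^{h-1}$. It sends the $t$ multiples to distinct thresholds $a/M$. Each multiple is at distance at least $M^{-\ell}/2$ from both $x_i$ and $x_i'$.

By (12), $2Rt$ of the functions $g_j^*$ therefore have opposite signs at $x$ and $x'$, with absolute values at least $u_hM^{h-1-\ell}/2$ at both points. Their contribution to $\sigma(x,x')$ is at least
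$$Rt\,u_hM^{h-1-\ell}\ \ge\ \frac{R\nu_i}{2M}\,u_hM^{2(h-\ell)}\ \ge\ \frac{R\nu_i}{2M}\,u_\ell\ \ge\ 3\lambda^{-\ell}\nu_i.$$
The second inequality uses $\lambda\ge M^2$, and the third uses the lower bound on $R$. Different coordinates use different indices $j$, so (13) follows.

**Counting.** The number of $\nu\in\mathbb Z^n$ with $\|\nu\|_1\le n$ is at most $\sum_{\nu\in\mathbb Z^n}2^{n-\|\nu\|_1}=6^n$. A greedy choice therefore gives at least $(M^\ell/6)^n$ grid points with $\sum_i\nu_i\ge n$ for every pair. By (13), Lemma 3 applies with $\Delta=n\lambda^{-\ell}/2\le1$. For $\gamma\le\Delta/4$ we have $r-m\gamma/\Delta\ge m/4$, which proves the theorem. □

**Corollary 2** *Let $\kappa_\gamma^*$ be the largest value of $\kappa_\gamma$ over problems with given $n,m,p$ that satisfy* **(A1)** *and* **(A2)**, *and suppose that $\epsilon\le1/2$. The following bounds hold whether or not recovery is allowed.*

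*(a) If $0<\gamma\le\epsilon/768$ and $p\ge n\sqrt{\epsilon/\gamma}$, then*
$$\frac m4\Big(\frac{\epsilon}{16000\,\gamma}\Big)^{n/2}\ \le\ \kappa_\gamma^*\ \le\ 2m\Big(\frac{200\,\epsilon}{\gamma}\Big)^{n/2}.$$

*(b) For fixed $n$, $\epsilon$ and $\ell$, there is a constant $C$ such that $\kappa_\gamma^*=\Theta(m\gamma^{-n/2})$ as $\gamma\to0$, uniformly over $p=\epsilon m\ge C\gamma^{-1/(2\ell)}$.*

*Proof* The upper bounds follow from Theorem 3. For (a), apply Theorem 4 with $\ell=1$ and $M=\lfloor\sqrt{\epsilon/(192\gamma)}\rfloor\ge2$. Then $nM\le p$ and $\gamma\le\epsilon/(192M^2)=n/(8\lambda)$. Also $M\ge\frac23\sqrt{\epsilon/(192\gamma)}$, so $(M/6)^2\ge\epsilon/(15552\gamma)$.

For (b), take
$$M=\Big\lfloor\Big(\frac{\epsilon}{24n\ell}\Big)^{1/2}\Big(\frac n{8\gamma}\Big)^{1/(2\ell)}\Big\rfloor.$$
Then $\gamma\le n/(8\lambda^\ell)$, $n\ell M=O(\gamma^{-1/(2\ell)})$ and $M^{\ell n}=\Omega(\gamma^{-n/2})$. □

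Part (b) shows that the rate $\gamma^{-n/2}$ already occurs when the number of scenarios is an arbitrarily small fixed power of $1/\gamma$.

## 5 Conclusion

Second-stage costs change the worst-case behavior of two-stage CCMPs even with a single first-stage variable. Without them, $2m$ subproblem solves determine the problem. With them, a proof of optimality from Benders cuts can require all $(m-p)\binom mp$ dual vectors of complete enumeration. Under the Lipschitz and range conditions of Corollary 2, the worst-case count at tolerance $\gamma$ is $m\cdot(\Theta(\epsilon/\gamma))^{n/2}$. This can be exponentially smaller than the count for the aggregated right-hand-side cuts of [13], and only its constants can be improved.

These are worst-case results, and they do not conflict with the computational success reported in [13]. Our instances have a second stage that grows with $m$. Theorem 3 counts retained cuts and master problems, not the time needed to solve the mixed-integer masters. We have not determined the best constants in Corollary 2, or the bounds for structured recourse such as the resource planning model of [13].
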